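\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gm}[1]{\Big\langle #1\Big\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\title{\textbf{Discrete-Time Least-Squares Adaptive State Tracking Control up to the Critical Nonlinear Growth Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies least-squares adaptive state tracking for discrete-time plants with $m$ independent inputs, an unknown nonsingular input gain matrix, and matched uncertainties spanned by $p$ known functions that grow at most like $\|x\|^b$. Zhao and Tao proved signal boundedness and asymptotic tracking for disturbance-free linear plants whose gain matrix is diagonal with known signs and bounds. We prove both properties for a projection-free version of their scheme, without this gain information and under square-summable disturbances, whenever
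\[
b<b^*(p,m)=\min_{\lambda>1}\Big(\lambda+\frac{\lambda^{1-m}}{\lambda^p-1}\Big).
\]
The exponent is exact for this class. For each $b\ge b^*(p,m)$ we give an analytic nonlinearity for which no deterministic causal controller keeps the state bounded from large initial states, however small the admitted parameter uncertainty and disturbance energy are. A dead-zone variant reaches the same exponent under persistent disturbances with a known bound. The results are applied to a mobile robot with nonlinear drag.
\end{abstract}

\begin{quote}
\textbf{Key words}: Adaptive control, discrete-time systems, least-squares algorithms, nonlinear growth, state tracking.
\end{quote}

\section{Introduction}

A mobile robot follows a planned path when its position and velocity both track those of a reference model. Its load, friction and actuator characteristics are seldom known, and its controller works on sampled data. This leads to the discrete-time adaptive state tracking problem.

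For linear plants, Tao \cite{T23} treated this problem with gradient algorithms. Zhao and Tao \cite[Theorem 3.1]{ZT24} then proved that a least-squares scheme gives bounded signals and asymptotic state tracking. They assume that there is no disturbance and that the input gain matrix is diagonal, with known signs and known bounds. They leave nonlinear plants for future work.

Nonlinearities change the nature of the problem. In discrete time, an uncertain term that grows too fast defeats every feedback law once disturbances are present. For a scalar plant with one uncertain term of size $|x|^b$, the critical exponent is $4$ if the input gain is known \cite{G97} and $3$ if it is unknown \cite{LG10}. Scalar plants with several uncertain terms are governed by polynomial criteria \cite{XG99,LXG06,LL13,L26b}. To our knowledge, the critical exponent has not been determined for a plant with several inputs and an unknown gain matrix. Nor has it been shown that least squares with certainty equivalence can reach it.

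This paper settles both questions for matched uncertainties with a common growth bound. Its contributions are:
\begin{itemize}
\item A proof of boundedness and tracking for a least-squares scheme that uses no projection, no probing signal and no information on the nonsingular gain matrix. It allows square-summable disturbances and every growth exponent $b<b^*(p,m)$ (Theorem \ref{thm:main}). As $b^*(p,m)>1$, linear plants are included.
\item An extension to persistent disturbances with a known bound, by a dead zone and a modified estimate, for the same exponents (Theorem \ref{thm:bounded}).
\item A proof that, for $b\ge b^*(p,m)$, a suitable nonlinearity and arbitrarily small disturbances defeat every deterministic causal controller (Theorem \ref{thm:limit}).
\end{itemize}

Section \ref{sec:problem} states the problem and reviews earlier solutions. Section \ref{sec:ls} gives the adaptive scheme and its properties. Section \ref{sec:limit} shows that the growth condition is necessary, and Section \ref{sec:robot} treats a robot model. The longer proofs are in the appendices.

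\section{Problem Statement and Background}\label{sec:problem}

This section describes the plants under study, the known results, and the two issues to be resolved. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|v\|_M^2=v^TMv$, $[v;v']$ for stacked vectors, and $L^2$ for the square-summable sequences. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

\subsection{Adaptive State Tracking with Nonlinear Uncertainties}

\head{Plant and reference model} Consider
\begin{align}
x(t+1)&=f(x(t))+Bu(t)+w(t), & x(t)&\in\R^n,\ u(t)\in\R^m,\label{plant}\\
x_m(t+1)&=A_mx_m(t)+B_mr(t), & x_m(t)&\in\R^n,\ r(t)\in\R^m.
\end{align}
The state $x(t)$ is measured. The map $f$, the matrix $B$ and the disturbance $w$ are unknown.

\head{Control objective} The closed-loop signals should be bounded, and $e(t)=x(t)-x_m(t)$ should tend to zero, from every initial state. We assume the following.
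\begin{description}
\item[Assumption (A1):] $A_m$ is Schur stable and $B_m$ has rank $m$.
\item[Assumption (A2):] $\sup_t\|r(t)\|<\infty$.
\item[Assumption (A3):] For a known map $\phi:\R^n\to\R^{p+q}$, with $p\ge1$ and $q\ge0$, there are an unknown matrix $K_1^*$ and an unknown nonsingular matrix $K_2^*$ such that
\[
f(x)+BK_1^{*T}\phi(x)=A_mx,\qquad BK_2^*=B_m .
\]
\item[Assumption (A4):] For some $b\ge1$, the first $p$ components of $\phi(x)$ are bounded in magnitude by $C(1+\|x\|^b)$, and the other $q$ components by $C(1+\|x\|)$.
\item[Assumption (A5):] $w\in L^2$.
\end{description}
The map $\phi$ need not be continuous. The linear plant of \cite{ZT24} is the case $f(x)=Ax$, $\phi(x)=x$, $p=n$, $q=0$, $b=1$, $w=0$. The rank condition is discussed in Remark \ref{rem:ext}.

\head{Critical exponent} For integers $p,k\ge1$, define
\begin{equation}\label{bstar}
b^*(p,k)=\min_{\lambda>1}\Big(\lambda+\frac{\lambda^{1-k}}{\lambda^p-1}\Big).
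\end{equation}
The minimum is attained and exceeds $1$. Some values are listed below, with decimals rounded.
\[
\begin{array}{c|ccc}
 & k=1&k=2&k=3\\ \hline
p=1&3&2.48&2.18\\
p=2&2.23&2&1.85\\
p=3&1.92&1.78&1.68
\end{array}
\]
The value $b^*(2,2)=2$ follows from $\lambda+(\lambda^3-\lambda)^{-1}-2=(\lambda^2-\lambda-1)^2/(\lambda^3-\lambda)$.

\subsection{Existing Solutions}

\head{Linear plants} The scheme of \cite{ZT24} uses its gain information to project the gain estimate away from singularity. For linear plants it has long been known that such information can be avoided. Goodwin, Ramadge and Caines \cite{GRC80} keep the estimate invertible by adjusting a step size; see also \cite{GS84}. Recent designs without sign information include \cite{XZZ25} and \cite{WBW25}. For single-input linear plants with martingale noise, Liu \cite{L26a} proves stability of the unmodified least-squares regulator with unknown gain. We therefore do not regard the removal of gain information in the linear case as new in itself.

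\head{Nonlinear plants} In the complete absence of disturbances, least squares with one unknown parameter tolerates exponents below $8$ \cite{GW96}, and exact identification removes growth conditions altogether \cite{ZK02}.

With disturbances and a known gain, Guo \cite{G97} found the critical exponent $4$. Xie and Guo \cite{XG99} introduced a polynomial rule for several parameters. It was shown to be exact for bounded disturbances in \cite{LXG06}, and for stochastic ones, using least squares, in \cite{LL13}.

The results closest to ours concern a scalar plant with an unknown gain. Li and Guo \cite{LG10} found the exponent $3=b^*(1,1)$. Liu \cite{L26b} recently gave a polynomial criterion for stochastic plants with several nonlinear terms, using probing inputs. These polynomial criteria allow a different exponent for each term, which our exact criterion does not.

Two ideas in our proofs come from this literature. One is to study the logarithms of the successive maxima of a trajectory. The other is to prove impossibility by selecting a bad next state among those consistent with the data.

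\subsection{Technical Issues}

\head{Issue I: Stability without linear growth} The small-gain argument of \cite{ZT24} needs a regressor that is linearly bounded by the state. Under (A4) it is not. Moreover, successive values of $\phi$ and of the vector input can be nearly dependent, so their sizes do not determine the determinant of the information matrix. We handle this with two families of determinant inequalities that hold for any directions (Lemma \ref{lem:growth}).

\head{Issue II: A limit valid for all controllers} With several inputs, a controller can probe the gain matrix with signals of any size and direction. An impossibility proof must bound what any such probing reveals. We obtain this bound from a Schur complement of the data matrix.

\section{Least-Squares Adaptive Control Algorithm}\label{sec:ls}

This section sets up the error model and the adaptive law, and then states the closed-loop results.

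\subsection{Parameterized Error Model}

Let $\Theta_2^*=K_2^{*-1}$, $\Theta_1^{*T}=K_2^{*-1}K_1^{*T}$, $\Theta^*=[\Theta_1^{*T},\Theta_2^*]^T$ and $\omega(t)=[-\phi(x(t));u(t)]$. By (A3),
\begin{equation}\label{param}
x(t+1)=A_mx(t)+B_m\Theta^{*T}\omega(t)+w(t).
\end{equation}
Stack the columns of a parameter matrix $\Theta$ in a vector $\theta$. Then $\Theta^T\omega(t)=\Omega^T(t)\theta$, where $\Omega(t)=I_m\otimes\omega(t)$. Choose a Schur stable matrix $A_f$ and generate, from zero initial values,
\begin{align}
Z^T(t+1)&=A_fZ^T(t)+B_m\Omega^T(t),\label{Zfilter}\\
y_f(t+1)&=A_fy_f(t)+x(t+1)-A_mx(t).\label{yfilter}
\end{align}
It follows that
\begin{equation}\label{regression}
y_f(t)=Z^T(t)\theta^*+w_f(t),\qquad w_f(t+1)=A_fw_f(t)+w(t),\quad w_f(0)=0 .
\end{equation}
The choice $A_f=A_m$ gives the error model of \cite{T23,ZT24}. The choice $A_f=0$ gives the usual one-step regression.

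\subsection{Adaptive Law and Its Properties}

\head{Cost function} Choose $P_0=P_0^T>0$, numbers $0<\kappa_1<\kappa_2$, and an initial estimate $\theta_0$ whose block $\Theta_2$ is nonsingular. With weights $\kappa(t)\in[\kappa_1,\kappa_2]$, let $\theta(t)$ minimize
\[
J_t(\theta)=\|\theta-\theta_0\|^2_{P_0^{-1}}+\sum_{s=1}^t\frac{\|Z^T(s)\theta-y_f(s)\|^2}{\kappa(s)} .
\]

\head{Adaptive law} Starting from $\theta(0)=\theta_0$ and $P(0)=P_0$, the minimizer obeys the standard recursion
\begin{equation}\label{law}
\begin{split}
N(t)&=\kappa(t)I+Z^T(t)P(t-1)Z(t),\\
\theta(t)&=\theta(t-1)-P(t-1)Z(t)N^{-1}(t)\big(Z^T(t)\theta(t-1)-y_f(t)\big),\\
P(t)&=P(t-1)-P(t-1)Z(t)N^{-1}(t)Z^T(t)P(t-1).
\end{split}
\end{equation}
Here $P^{-1}(t)=P_0^{-1}+\sum_{s=1}^tZ(s)Z^T(s)/\kappa(s)$.

\head{Control law} The input is
\begin{equation}\label{control}
u(t)=\Theta_2^{-1}(t)\big(\Theta_1^T(t)\phi(x(t))+r(t)\big),
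\end{equation}
so that $\Theta^T(t)\omega(t)=r(t)$. Compared with \cite{ZT24}, the matrix $\Theta_2(t)$ is full, there is no projection, and the input uses the estimate that already includes $x(t)$. The freedom in $\kappa(t)$ serves only to avoid an exactly singular $\Theta_2(t)$, a device taken from \cite{GRC80}.

\begin{lem}\label{lem:posed}
If $\Theta_2(t-1)$ is nonsingular, then so is $\Theta_2(t)$, for all but finitely many values of $\kappa(t)$.
\end{lem}
\begin{proof}
The determinant of $\Theta_2(t)$ is a rational function of $1/\kappa(t)$. Its value at zero is $\det\Theta_2(t-1)\ne0$.
\end{proof}

Call the weights \emph{admissible} if every $\Theta_2(t)$ is nonsingular. By Lemma \ref{lem:posed}, admissible weights can always be selected online. Define
\begin{equation}\label{delta}
\delta(t)=\Theta^{*T}\omega(t)-r(t),\qquad S(t)=I+\sum_{s<t}\omega(s)\omega^T(s).
\end{equation}
The tracking error then satisfies
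\begin{equation}\label{err}
e(t+1)=A_me(t)+B_m\delta(t)+w(t).
\end{equation}

\begin{lem}\label{lem:ls}
Under (A1), (A3) and (A5), with admissible weights, $\theta(t)$ is bounded and there is a sequence $\alpha\in L^2$ such that
\begin{equation}\label{key}
\|\delta(t)\|\le\alpha(t)\big(1+\|\omega(t)\|_{S^{-1}(t)}\big).
\end{equation}
\end{lem}
\begin{proof}
Put $J_t^*=J_t(\theta(t))$, so that $J_t(\theta)=J_t^*+\|\theta-\theta(t)\|^2_{P^{-1}(t)}$. Since $w_f\in L^2$, we have $J_t(\theta^*)\le C$. Hence $J_t^*$ and $\tilde\theta(t)=\theta(t)-\theta^*$ are bounded. With $\Delta(t)=\theta(t+1)-\theta(t)$,
\[
J_{t+1}^*=J_t^*+\|\Delta(t)\|^2_{P^{-1}(t)}+\frac{\|Z^T(t+1)\tilde\theta(t+1)-w_f(t+1)\|^2}{\kappa(t+1)} .
\]
Thus $\|\Delta(t)\|_{P^{-1}(t)}$ and $Z^T(t)\tilde\theta(t)$ are in $L^2$. So is $Z^T(t)\Delta(t)$, because $Z(t)Z^T(t)\le\kappa_2P^{-1}(t)$.

By \eqref{control}, $\delta(t)=\Omega^T(t)\Delta(t)-\Omega^T(t)\tilde\theta(t+1)$. The second term is in $L^2$, since $B_m$ has rank $m$ and \eqref{Zfilter} gives
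\[
B_m\Omega^T(t)\tilde\theta(t+1)=Z^T(t+1)\tilde\theta(t+1)-A_fZ^T(t)\big(\tilde\theta(t)+\Delta(t)\big).
\]
For the first term, let $\Xi$ be the matrix form of $\Delta(t)$. Again by \eqref{Zfilter},
\[
\tr\big(\Xi^TS(t)\Xi\big)\le\|\Delta(t)\|^2+C\sum_{s\le t}\|Z^T(s)\Delta(t)\|^2\le C\|\Delta(t)\|^2_{P^{-1}(t)} .
\]
The Cauchy--Schwarz inequality gives $\|\Xi^T\omega(t)\|\le C\|\Delta(t)\|_{P^{-1}(t)}\|\omega(t)\|_{S^{-1}(t)}$, and \eqref{key} follows.
\end{proof}

\subsection{Stability and Tracking Properties}

By \eqref{key}, a large error requires a regressor that is poorly represented by earlier data. The next lemma, which is the main technical step, shows how fast $\phi$ must grow for this to continue indefinitely.

\begin{lem}\label{lem:growth}
Let $p,k\ge1$ and $b\ge1$. For $j\ge1$, let $\psi_j=[\psi_j';\psi_j'']\in\R^p\times\R^k$ and $S_j=I+\sum_{i<j}\psi_i\psi_i^T$. Let $3\le Y_1\le Y_2\le\cdots$ tend to infinity, and let $\Lambda_j=(\log Y_j)^{C_1}$ for a constant $C_1\ge0$. Suppose that, for all $j$,
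\begin{equation}\label{hyp}
\begin{aligned}
\|\psi_j'\|&\le\Lambda_jY_j^b, &\qquad \|\psi_j''\|&\le\Lambda_jY_{j+1},\\
Y_{j+1}&\le\Lambda_jY_j^b, & Y_{j+1}&\le\Lambda_j\|\psi_j\|_{S_j^{-1}} .
\end{aligned}
\end{equation}
Then $b\ge b^*(p,k)$.
\end{lem}

The proof is in Appendix \ref{app:growth}. The main result follows from this lemma.

\begin{thm}\label{thm:main}
Suppose that (A1)--(A5) hold and that $b<b^*(p,m+q)$. For every initial state and all admissible weights, the controller \eqref{control} with the adaptive law \eqref{law} keeps $x$, $u$, $\theta$, $P$, $Z$ and $y_f$ bounded. Moreover,
\[
\sum_{t=0}^\infty\|x(t)-x_m(t)\|^2<\infty,\qquad\text{and so}\qquad \lim_{t\to\infty}\big(x(t)-x_m(t)\big)=0 .
\]
\end{thm}

If $\delta$ were unbounded, the regressors at its successive maxima would satisfy \eqref{hyp} after a fixed change of coordinates. Appendix \ref{app:main} gives the details. The theorem does not assert that $\Theta_2^{-1}(t)$ is bounded, and it gives no uniform bound on the transient.

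\subsection{Persistent Disturbances}

We now replace (A5) by a known bound $\|w(t)\|\le\bar w$. With $B_m^+=(B_m^TB_m)^{-1}B_m^T$, put
\[
y(t+1)=B_m^+\big(x(t+1)-A_mx(t)\big)=\Theta^{*T}\omega(t)+B_m^+w(t).
\]
Choose $\bar e>\bar v:=\|B_m^+\|\bar w$, and adapt only at the times in
\[
\mathcal U=\{t:\|y(t+1)-r(t)\|>\bar e\}.
\]
That is, let $\Theta(t)$ minimize $\|\Theta\|^2+\sum_{s<t,\,s\in\mathcal U}\|y(s+1)-\Theta^T\omega(s)\|^2$, and let $S_{\mathcal U}(t)=I+\sum_{s<t,\,s\in\mathcal U}\omega(s)\omega^T(s)$. In \eqref{control}, use the estimate
\begin{equation}\label{modified}
\bar\Theta(t)=\Theta(t)+S_{\mathcal U}^{-1/2}(t)E(t),
\end{equation}
where $E(t)$ maximizes $|\det\bar\Theta_2(t)|$ over $\|E\|\le1$. Modifications of this form are due to Lozano and Zhao \cite{LZ94}; see also \cite{G96}.

\begin{thm}\label{thm:bounded}
Suppose that (A1)--(A4) hold, $\|w(t)\|\le\bar w$ and $b<b^*(p,m+q)$. Then this controller is well defined, $x$, $u$ and $\bar\Theta$ are bounded, $\mathcal U$ is finite, and
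\[
\limsup_{t\to\infty}\|x(t)-x_m(t)\|\le\big(\|B_m\|\bar e+\bar w\big)\sum_{i\ge0}\|A_m^i\| .
\]
\end{thm}

The proof is also in Appendix \ref{app:main}.

\begin{rem}\label{rem:ext}\rm
(i) A known term $B_mg(x(t))$, with $\|g(x)\|\le C(1+\|x\|)$, may be added to \eqref{param}. Subtract it from the measured increment $x(t+1)-A_mx(t)$, and replace $r(t)$ by $r(t)-g(x(t))$ in \eqref{control}, \eqref{delta} and $\mathcal U$. Equation \eqref{err}, the bounds \eqref{sizes} and both proofs are unchanged.

(ii) If $B_m$ has rank $m'$ with $1\le m'<m$, factor $B_m=B'M$ with $B'$ of full column rank. Setting $u=Lu'$ and $r'=Mr$ gives a problem with $m'$ inputs that satisfies our assumptions whenever $M\Theta_2^*L$ is nonsingular. This holds for almost every $L\in\R^{m\times m'}$. Under the assumptions of \cite{ZT24}, it holds for $L=\operatorname{sign}(K_2^*)M^T$.\hfill$\square$
\end{rem}

\section{Necessity of the Growth Condition}\label{sec:limit}

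This section shows that, for $q=0$, no other design can improve the exponent in Theorems \ref{thm:main} and \ref{thm:bounded}. Consider the analytic functions
\begin{equation}\label{badphi}
\phi_i(x)=(1+\|x\|^2)^{b/2}\cos\big((i-1)\|x\|^2\big),\qquad i=1,\dots,p .
\end{equation}
A \emph{causal control law} is any sequence of maps $u(t)=\pi_t(x(0),\dots,x(t))$. Given $\phi$, $A_m$ and $B_m$, the plant is determined through (A3) by $K^*=[K_1^{*T},K_2^*]$.

\begin{thm}\label{thm:limit}
Let (A1) hold, let $b\ge b^*(p,m)$, and let $\phi$ be given by \eqref{badphi}. Fix $\rho>0$ and $K^0=[K_1^{0T},K_2^0]$ with $K_2^0$ nonsingular. There is $R_0$ with the following property. For every $x(0)$ with $\|x(0)\|\ge R_0$ and every causal control law, there are a plant satisfying (A3) and a disturbance such that
\[
\|K^*-K^0\|\le\rho,\qquad\sum_{t\ge0}\|w(t)\|^2\le\rho^2,\qquad\lim_{t\to\infty}\|x(t)\|=\infty .
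\]
\end{thm}

The proof, in Appendix \ref{app:limit}, builds the trajectory step by step and then finds a plant that explains it. Together with Theorem \ref{thm:main}, it gives an exact criterion.

\begin{cor}
Let (A1) hold, and fix $p\ge1$, $q=0$ and $b\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] $b<b^*(p,m)$.
\item[(ii)] The scheme \eqref{law}--\eqref{control} with admissible weights meets the control objective whenever (A2)--(A5) hold.
\item[(iii)] For each $\phi$ satisfying (A4), some causal control law keeps $x$ bounded for all initial states and all plants and disturbances satisfying (A3) and (A5).
\end{itemize}
\end{cor}

\begin{rem}\rm
The criterion concerns the worst case over $\phi$ and $w$. A particular nonlinearity, or a plant with exactly zero disturbance, may tolerate a larger exponent. For $q>0$ we prove only that $b<b^*(p,m+q)$ is sufficient.\hfill$\square$
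\end{rem}

\section{Robot System with Nonlinear Drag}\label{sec:robot}

This section applies Theorem \ref{thm:main} to the point-mass robot of \cite{ZT24}, with its viscous friction replaced by nonlinear resistance. The position $z$, velocity $v$ and acceleration $a$ satisfy
\[
z(t+1)=z(t)+v(t)\Delta t+0.5\,a(t)(\Delta t)^2,\qquad v(t+1)=v(t)+a(t)\Delta t .
\]
With $x=[z;v]$, this reads $x(t+1)=A_0x(t)+B_0a(t)$, where $(A_0,B_0)$ is known and controllable. Choose $F$ so that $A_m=A_0+B_0F$ is Schur stable, and let $B_m=B_0$. Suppose that $a=\Theta_2^*u-\Theta_1^{*T}\phi(v)$, up to a square-summable disturbance. The model then has the form of Remark \ref{rem:ext}(i), with $g(x)=-Fx$.

\head{Decoupled axes} For one axis with quadratic drag, viscous friction and Coulomb friction, take $\phi=[\,|v|v;\,v;\,\operatorname{sign}v\,]$. Then $b=2$, $p=m=1$ and $q=2$. Since $\lambda^2(\lambda-1)(2-\lambda)<1$ for $1<\lambda<2$, we have $b^*(1,3)>2$. Position and velocity tracking therefore hold from every initial state. The mass, the three resistance coefficients and the actuator polarity may all be unknown.

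\head{Coupled axes} Let $v\in\R^2$ and $\phi=\|v\|^{b-1}v$, with an unknown drag matrix and an unknown nonsingular actuator matrix. Then $p=m=2$ and $q=0$, so tracking holds for $1\le b<2$. Exactly quadratic drag lies on the boundary and is not covered in this case.

\section{Conclusions}

We extended least-squares adaptive state tracking to multi-input plants with matched nonlinear uncertainties, an unknown nonsingular gain matrix and square-summable disturbances. For $p$ uncertain terms with a common growth bound $\|x\|^b$, the scheme succeeds on the whole class exactly when $b<b^*(p,m)$, and no deterministic causal controller succeeds on it beyond this range. We have not determined the exact criterion for several inputs when the terms have different growth exponents.

\appendix
\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

\head{Normalization} Let $d=p+k$ and $\gamma_j=Y_{j+1}/\Lambda_j$. Deleting finitely many initial terms decreases $S_j$ and preserves \eqref{hyp}. We may therefore assume that every $\gamma_j\ge1$. Put
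\[
v_j=\psi_j/\gamma_j,\qquad Q_j=I+\sum_{i<j}v_iv_i^T,\qquad H_j=\|v_j\|^2_{S_j^{-1}},
\]
and define $a_j$, $g_j$, $\beta_j$, $s_j$ by
\[
e^{a_j}=Y_j^2,\qquad e^{g_j}=\gamma_j^2,\qquad e^{\beta_j}=\|v_j\|^2_{Q_j^{-1}},\qquad e^{s_j}=2\Lambda_j^6Y_j^{2b}/Y_{j+1}^2 .
\]
By \eqref{hyp}, $H_j\ge1$, the last $k$ components of $v_j$ have norm at most $\Lambda_j^2$, and $\|v_j\|^2\le e^{s_j}$. Since $I\le Q_j\le S_j$, it follows that $0\le\beta_j\le s_j$. Also $a_j\to\infty$ and $\log\Lambda_j=O(\log a_j)$, so
\begin{equation}\label{asym}
\frac{g_j}{a_{j+1}}\to1,\qquad\frac{s_j+a_{j+1}}{a_j}\to b .
\end{equation}
In particular $a_{j+1}\le Ca_j$, and hence $\log a_N=O(N)$ and $\log\Lambda_N=O(N)$.

For the next two steps fix $N\ge1$ and a level $\ell\ge0$. Put $\mu=e^\ell$ and write $x\wedge\ell=\min\{x,\ell\}$. The constants $C$ depend on neither $N$ nor $\ell$.

\head{First determinant inequality} We have $\det S_{N+1}\le\det(S_{N+1}+\mu Q_{N+1})$. Both matrices are built by rank-one updates along the vectors $v_j$. The matrix determinant lemma gives
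\[
\prod_{j=1}^N(1+e^{g_j}H_j)\le(1+\mu)^d\prod_{j=1}^N\Big(1+(e^{g_j}+\mu)\|v_j\|^2_{(S_j+\mu Q_j)^{-1}}\Big).
\]
Here
\[
\|v_j\|^2_{(S_j+\mu Q_j)^{-1}}\le\min\{H_j,e^{\beta_j-\ell}\}\le H_je^{(\beta_j\wedge\ell)-\ell},
\qquad e^{g_j}+\mu\le2e^{g_j+\ell-(g_j\wedge\ell)} .
\]
The number $H_je^{g_j-(g_j\wedge\ell)+(\beta_j\wedge\ell)}$ is at least $1$, so the $j$th factor on the right is at most three times this number. Taking logarithms,
\begin{equation}\label{first}
\sum_{j=1}^N\big[(g_j\wedge\ell)-(\beta_j\wedge\ell)\big]\le d\ell+CN .
\end{equation}

\head{Second determinant inequality} Let $\chi_1,\dots,\chi_d\ge1$ be the eigenvalues of $Q_{N+1}$. The determinant lemma for $Q_j$ and $Q_j+\mu I$ gives
\begin{equation}\label{ratio}
\prod_{j=1}^N\frac{1+e^{\beta_j}}{1+\|v_j\|^2_{(Q_j+\mu I)^{-1}}}
=\prod_{i=1}^d\frac{\chi_i(1+\mu)}{\chi_i+\mu}\le\prod_{i=1}^d\min\{\chi_i,1+\mu\}.
\end{equation}
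The lower right $k\times k$ block of $Q_{N+1}$ is at most $(1+N\Lambda_N^4)I$. By the min-max principle, at least $k$ of the $\chi_i$ are at most $1+N\Lambda_N^4$. The right side of \eqref{ratio} is therefore at most $e^{p\ell+CN}$.

The $j$th factor on the left is at least $\frac12\exp\big[(s_j\wedge\ell)-((s_j-\beta_j)\wedge\ell)\big]$. To see this, note that its denominator is at most $1+\min\{e^{\beta_j},e^{s_j-\ell}\}$. Hence the factor is at least $1$ if $\ell\le s_j-\beta_j$, at least $\frac12e^{\beta_j-s_j+\ell}$ if $s_j-\beta_j\le\ell\le s_j$, and at least $\frac12e^{\beta_j}$ if $\ell\ge s_j$. We conclude that
\begin{equation}\label{second}
\sum_{j=1}^N\big[(s_j\wedge\ell)-((s_j-\beta_j)\wedge\ell)\big]\le p\ell+CN .
\end{equation}

\head{Integration over levels} All $g_j$ and $s_j$ with $j\le N$ lie in $[0,\bar a]$, where $\bar a=Ca_{N+1}$. For $c\ge1$, let $\nu_c$ be the measure on $[0,\bar a]$ with density $(\ell+c)^{-2}$ and an additional atom of mass $(\bar a+c)^{-1}$ at $\bar a$. Its total mass is $1/c$. Differentiation in $x$ shows that
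\[
\int(x\wedge\ell)\,d\nu_c(\ell)=\log(1+x/c),\qquad0\le x\le\bar a .
\]
Integrate \eqref{first} against $\nu_c$ and \eqref{second} against $\nu_{c^2}$. With $C$ independent of $c$, we obtain
\begin{align}
\sum_{j=1}^N\log\frac{g_j+c}{\beta_j+c}&\le d\log(1+\bar a)+\frac{CN}{c},\label{firstlog}\\
\sum_{j=1}^N\log\frac{s_j+c^2}{s_j-\beta_j+c^2}&\le p\log(1+\bar a)+\frac{CN}{c}.\label{secondlog}
\end{align}

\head{Geometric means} Let $N\to\infty$ along a subsequence on which $a_{N+1}^{1/N}\to\lambda\in[1,\infty)$, keeping $c$ fixed. Write $\langle x_j\rangle=(x_1\cdots x_N)^{1/N}$. Then $\langle a_{j+1}/a_j\rangle\to\lambda$ and $(1+\bar a)^{1/N}\to\lambda$. By \eqref{asym} and \eqref{firstlog},
\begin{equation}\label{gm1}
\gm{\frac{\beta_j+c}{a_j}}=\gm{\frac{\beta_j+c}{g_j+c}}\gm{\frac{g_j+c}{a_{j+1}}}\gm{\frac{a_{j+1}}{a_j}}\ge\lambda^{1-d}e^{-C/c}-o(1).
\end{equation}
For positive sequences, $\langle x_j\rangle+\langle x_j'\rangle\le N^{-1}\sum_j(x_j+x_j')$. Apply this to $(\beta_j+c)/(s_j+c^2)$ and $(s_j-\beta_j+c^2)/(s_j+c^2)$, whose sum is at most $1+1/c$. With \eqref{secondlog}, this gives
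\begin{equation}\label{gm2}
\gm{\frac{\beta_j+c}{s_j+c^2}}\le1+\frac1c-\lambda^{-p}e^{-C/c}+o(1).
\end{equation}
Apply it also to $(s_j+c^2)/a_j$ and $a_{j+1}/a_j$, whose sum tends to $b$ by \eqref{asym}. This gives
\begin{equation}\label{gm3}
\gm{\frac{s_j+c^2}{a_j}}\le b-\lambda+o(1).
\end{equation}
The left side of \eqref{gm1} is the product of the left sides of \eqref{gm2} and \eqref{gm3}. Letting $N\to\infty$ and then $c\to\infty$, we find
\[
\lambda^{1-d}\le(1-\lambda^{-p})(b-\lambda).
\]
This excludes $\lambda=1$, and it gives $b\ge\lambda+\lambda^{1-k}/(\lambda^p-1)\ge b^*(p,k)$.\qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:bounded}}\label{app:main}

\head{Successive maxima} In both theorems let $X(t)=\max\{3,\|\delta(0)\|,\dots,\|\delta(t-1)\|\}$. Since $r$ and $w$ are bounded, \eqref{err} gives $\|x(t)\|\le CX(t)$. Define
\[
\psi(t)=[\phi(x(t));\Theta^{*T}\omega(t)]=T\omega(t).
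\]
The constant matrix $T$ is nonsingular, because $\Theta_2^*$ is. Let $\psi'(t)$ consist of the first $p$ components of $\psi(t)$, and $\psi''(t)$ of the other $k=m+q$. By (A4) and \eqref{delta},
\begin{equation}\label{sizes}
\|\psi'(t)\|\le CX^b(t),\qquad\|\psi''(t)\|\le C\big(X(t)+\|\delta(t)\|\big).
\end{equation}

Suppose that $\delta$ is unbounded. Let $t_1<t_2<\cdots$ be all the times after some large $t_0$ at which $\|\delta(t)\|>X(t)$. Put $Y_j=X(t_j)$ and $\psi_j=\psi(t_j)$. Then $Y_j\to\infty$ and $Y_{j+1}=\|\delta(t_j)\|$. Since $\log Y_j\ge\log3>1$, any fixed constant is at most $\Lambda_j$ when $C_1$ is large. So \eqref{sizes} gives the first line of \eqref{hyp}. Also $S_j\le C\,TS(t_j)T^T$, and hence
\begin{equation}\label{lev}
\|\omega(t_j)\|_{S^{-1}(t_j)}\le C\|\psi_j\|_{S_j^{-1}} .
\end{equation}
It remains to verify the second line of \eqref{hyp} for each controller.

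\head{Proof of Theorem \ref{thm:main}} By \eqref{key}, \eqref{lev} and \eqref{sizes},
\[
Y_{j+1}\le C\alpha(t_j)\big(1+\|\psi_j\|_{S_j^{-1}}\big)\le C\alpha(t_j)\big(Y_j^b+Y_{j+1}\big).
\]
As $\alpha(t)\to0$, for large $t_0$ these inequalities imply $Y_{j+1}\le\|\psi_j\|_{S_j^{-1}}$ and $Y_{j+1}\le Y_j^b$. Lemma \ref{lem:growth} then gives $b\ge b^*(p,m+q)$, a contradiction.

Thus $\delta$ is bounded. So are $x$ and, by \eqref{sizes}, $\omega$ and $u$. The stable filters \eqref{Zfilter}--\eqref{yfilter} have bounded states, $P(t)\le P_0$, and $\theta$ is bounded by Lemma \ref{lem:ls}. Now \eqref{key} gives $\delta\in L^2$, and \eqref{err} gives $e\in L^2$.\qed

\head{Proof of Theorem \ref{thm:bounded}} Put
\[
E^*(t)=S_{\mathcal U}^{1/2}(t)\big(\Theta^*-\Theta(t)\big),\qquad V(t)=\|E^*(t)\|^2,\qquad h(t)=\|\omega(t)\|^2_{S_{\mathcal U}^{-1}(t)} .
\]
On the line through $0$ and $E^*(t)$, the determinant of $\bar\Theta_2$ is a polynomial of degree at most $m$. It equals $\det\Theta_2^*\ne0$ at distance $V^{1/2}(t)$ from the origin. The coefficients of such a polynomial are bounded by a constant times its maximum modulus on $[-1,1]$. Hence
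\[
|\det\bar\Theta_2(t)|\ge C^{-1}(1+V(t))^{-m/2},
\]
which also holds when $E^*(t)=0$. So the controller is well defined. Since $\|\bar\Theta(t)\|\le C(1+V(t))^{1/2}$, Cramer's rule gives $\|u(t)\|\le C(1+V(t))^mX^b(t)$. From \eqref{delta} and $\delta=(\Theta^*-\bar\Theta)^T\omega$ we obtain
\begin{equation}\label{two}
\|\delta(t)\|\le C(1+V(t))^mX^b(t),\qquad\|\delta(t)\|\le\big(1+V^{1/2}(t)\big)h^{1/2}(t).
\end{equation}

We next bound $V$. It is constant outside $\mathcal U$. For $t\in\mathcal U$, the standard least-squares identity reads
\[
V(t+1)=V(t)+\|B_m^+w(t)\|^2-\frac{\|y(t+1)-\Theta^T(t)\omega(t)\|^2}{1+h(t)} .
\]
Moreover $\|y(t+1)-\Theta^T(t)\omega(t)\|\ge\bar e-h^{1/2}(t)$, by \eqref{modified}. Choose $\eta\in(0,\bar e^2)$ with $(\bar e-\eta^{1/2})^2/(1+\eta)\ge\bar v^2+\eta$. An update with $h\le\eta$ lowers $V$ by at least $\eta$. Any other update raises $V$ by at most $\bar v^2$, and raises $\log\det S_{\mathcal U}$ by at least $\log(1+\eta)$.

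Let $n_t$ be the number of updates before time $t$. By \eqref{sizes}, $\|\omega(s)\|\le CX^b(t)$ for $s<t$. Therefore
\[
V(t)+\eta n_t\le V(0)+C\log\det S_{\mathcal U}(t)\le C\log(1+n_t)+C\log X(t),
\]
and so $V(t)+n_t\le C\log X(t)$.

Suppose that $\delta$ is unbounded. Since $y(t+1)-r(t)=\delta(t)+B_m^+w(t)$, all the $t_j$ belong to $\mathcal U$ when $t_0$ is large. Hence \eqref{lev} holds with $S_{\mathcal U}$ in place of $S$. Now \eqref{two} and $V(t_j)\le C\log Y_j$ give the second line of \eqref{hyp}, and Lemma \ref{lem:growth} yields a contradiction.

Thus $X$ is bounded, and so are $x$, $u$, $V$, $\bar\Theta$ and $n_t$. In particular $\|y(t+1)-r(t)\|\le\bar e$ for all large $t$. The error bound follows from
\[
e(t+1)=A_me(t)+B_m\big(y(t+1)-r(t)\big)+(I-B_mB_m^+)w(t).\qquad\square
\]

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Let $d=p+m$, and let $\lambda>1$ attain the minimum that defines $b^*(p,m)$. We begin with a lemma on sequences.

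\begin{lem}\label{lem:seq}
Let $b\ge b^*(p,m)$ and $C_2>0$. Let $z_s\ge0$, with $z_s=0$ for $s<0$, and put $W_s=z_s+\dots+z_{s-p+1}$. Suppose that
\begin{equation}\label{window}
W_{s+1}\ge bW_s-\sum_{i\le s-d+1}z_i-C_2(s+1)^2,\qquad0\le s\le s_1 .
\end{equation}
If $z_0$ exceeds a bound depending only on $C_2$, $p$ and $m$, then $W_{s+1}\ge\lambda W_s$ for $0\le s\le s_1$.
\end{lem}
\begin{proof}
Let $\mathcal L=\{d-1+jp:j\ge0\}$. Then
\[
\sum_{i\le s-d+1}z_i=\sum_{l\in\mathcal L}W_{s-l},\qquad\sum_{l\in\mathcal L}\lambda^{-l}=b^*(p,m)-\lambda .
\]
Put $G_s=W_{s+1}-\lambda W_s$, so that $G_{-1}=z_0$ and $G_s=0$ for $s<-1$. By \eqref{window},
\[
G_s+C_2(s+1)^2\ge\sum_{l\in\mathcal L}\big(\lambda^{-l}W_s-W_{s-l}\big)=\sum_{l\in\mathcal L}\sum_{i=1}^l\lambda^{i-1-l}G_{s-i}.
\]
For each $i\ge1$ there is $l\in\mathcal L$ with $i\le l\le i+d-1$. So, if all earlier $G_i$ are nonnegative,
\[
G_s\ge\lambda^{-d}\sum_{i<s}G_i-C_2(s+1)^2 .
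\]
Let $c=\lambda^{-d}/2$, and take $z_0$ so large that $C_2(s+1)^2\le cz_0(1+c)^s$ for all $s\ge0$. Induction gives $\sum_{i<s}G_i\ge z_0(1+c)^s$ and $G_s\ge c\sum_{i<s}G_i\ge0$.
\end{proof}

\head{A consistent trajectory} We shall choose vectors $y(t+1)\in\R^m$ and set
\[
x(t+1)=A_mx(t)+B_my(t+1),
\]
with $u(t)$ supplied by the given control law. In this appendix, write
\[
\phi(t)=\phi(x(t)),\qquad\psi(t)=[\phi(t);y(t+1)],\qquad S(t)=I+\sum_{s<t}\psi(s)\psi^T(s),
\]
and $h(t)=\|\psi(t)\|^2_{S^{-1}(t)}$. Let $K(t)$ minimize
\begin{equation}\label{invcost}
\|K-K^0\|^2+\sum_{s<t}\|u(s)-K\psi(s)\|^2 .
\end{equation}
By the least-squares identity, the minimum is $\sum_{s<t}\|u(s)-K(s)\psi(s)\|^2/(1+h(s))$.

Choose $C_0\ge1$ and $0<\rho_1\le\rho/C_0$ such that every $K_2$ within $\rho_1$ of $K_2^0$ is nonsingular, with $\|K_2\|\le C_0$ and $\|B_mK_2^{-1}\|\le C_0$. Let $\eta_t=2^{-t}\eta_0$, where $0<\eta_0\le1/2$ and $4C_0^2\sum_t\eta_t^2\le\rho_1^2$.

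At time $t$, let $\hat y$ solve $K(t)[\phi(t);\hat y]=u(t)$, and put
\[
\Gamma=\big(1+\|[\phi(t);\hat y]\|^2_{S^{-1}(t)}\big)^{1/2}.
\]
Let $S_{22}(t)$ be the lower right $m\times m$ block of $S(t)$. Let $\xi$ be a unit eigenvector for its smallest eigenvalue, with $\xi^T\hat y\ge0$. We always take
\begin{equation}\label{choice}
y(t+1)=\hat y+\tau\xi,\qquad\eta_t\Gamma/2\le\tau\le\eta_t\Gamma .
\end{equation}
Since $S(t)\ge I$, we have $\Gamma/2\le(1+h(t))^{1/2}\le3\Gamma/2$. Also $\|u(t)-K(t)\psi(t)\|\le C_0\eta_t\Gamma$. So the minimum of \eqref{invcost} increases by at most $4C_0^2\eta_t^2$. By induction it never exceeds $\rho_1^2$. In particular $\|K(t)-K^0\|\le\rho_1$, and $\hat y$ is always defined.

Let $K^*$ be a limit point of $K(t)$. Its cost \eqref{invcost} is at most $\rho_1^2$ for every $t$. Put
\[
w(t)=-B_mK_2^{*-1}\big(u(t)-K^*\psi(t)\big).
\]
Then $x(t+1)=A_mx(t)+B_mK_2^{*-1}\big(u(t)-K_1^{*T}\phi(t)\big)+w(t)$, which is the plant determined by $K^*$. The bounds on $K^*$ and $w$ in the theorem hold. It remains to choose $\tau$ at each step so that $\|x(t)\|\to\infty$.

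\head{A bound on the information gained} Let $D(t)$ be the Schur complement of $S_{22}(t)$ in $S(t)$. Then $D^{-1}(t)$ is the upper left block of $S^{-1}(t)$, $\det D=\det S/\det S_{22}$, and $D(t)\ge D(0)=I$. Each difference $D^{-1}(t)-D^{-1}(t+1)$ is positive semidefinite of rank at most one. By eigenvalue interlacing,
\begin{equation}\label{interlace}
\lambda_{\min}(D(t+i))\le\text{the $(i+1)$th smallest eigenvalue of }D(t),\qquad0\le i<p .
\end{equation}
Every choice in \eqref{choice} satisfies
\begin{equation}\label{gains}
\|y(t+1)\|\ge\frac{\eta_t}{4}\|\phi(t)\|_{D^{-1}(t)},\qquad
\frac{\det D(t+1)}{\det D(t)}\le\frac{9}{\eta_t^2}\lambda_{\min}(S_{22}(t)).
\end{equation}
The first bound follows from $\|y(t+1)\|\ge\max\{\|\hat y\|,\eta_t\Gamma/2\}$ and $\Gamma\ge\|\phi(t)\|_{D^{-1}(t)}-\|\hat y\|$. For the second, the ratio equals $(1+h(t))/(1+\|y(t+1)\|^2_{S_{22}^{-1}(t)})$, and $\xi^Ty(t+1)\ge\eta_t\Gamma/2$. Neither bound depends on the input $u(t)$.

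\head{The induction hypothesis} Put $a_s=\log\|x(s)\|$ for $s\ge0$ and $a_s=0$ for $s<0$. Let
\[
\zeta_s=\tfrac12\log\lambda_{\min}(D(s)),\qquad\sigma_s=\zeta_s+3M(s+1).
\]
The constant $M$ will be taken large, and then $a_0\ge M$ will be taken large. The constants $C$ and $c_0\in(0,1]$ below do not depend on $M$, $x(0)$ or the control law. We maintain the properties
\begin{align}
\|\phi(s)\|_{D^{-1}(s)}&\ge c_0e^{ba_s-\zeta_s}, &&0\le s\le t,\label{ind1}\\
a_{s+1}&\ge\max\{a_s,\,ba_s-\sigma_s\}+M(s+1), &&0\le s<t,\label{ind2}\\
\|y(s+1)\|&\le2\|B_m^+\|\,\|x(s+1)\|, &&0\le s<t.\label{ind3}
\end{align}
They hold at $t=0$, since $\phi_1(x)\ge\|x\|^b$. Assume that they hold at time $t$.

\head{Step 1: $(b-1)a_t\ge\sigma_t$} For $i\le t$, test $S_{22}(i)$ on a unit vector orthogonal to the latest $m-1$ of the vectors $y(1),\dots,y(i)$, or to all of them if there are fewer. By \eqref{ind2} and \eqref{ind3}, $\lambda_{\min}(S_{22}(i))\le C(i+1)e^{2a_{i-m+1}}$. Then \eqref{gains} gives
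\begin{equation}\label{volume}
\tfrac12\log\det D(s)\le\sum_{i\le s-m}a_i+C(s+1)^2,\qquad0\le s\le t .
\end{equation}

Suppose that $(b-1)a_t<\sigma_t$. Let $z_i=a_{\min\{i,t\}}$, and define $W_s$ as in Lemma \ref{lem:seq}. By \eqref{ind2} and this supposition, $bz_i-z_{i+1}\le\sigma_{\min\{i,t\}}$ for all $i\ge0$. For $i<0$ we have $bz_i-z_{i+1}\le0$.

Let $0\le s\le t+p-1$ and $s_0=\max\{s-p+1,0\}$, so that $s_0\le t$. By \eqref{interlace} and $D(s_0)\ge I$,
\[
bW_s-W_{s+1}\le\sum_{i=s_0}^s\sigma_{\min\{i,t\}}\le\tfrac12\log\det D(s_0)+3Mp(s+1).
\]
With \eqref{volume}, this gives \eqref{window} for $s_1=t+p-1$ and $C_2=C+3Mp$. If $a_0$ is large, independently of $t$, Lemma \ref{lem:seq} yields $W_{t+p}\ge\lambda W_{t+p-1}$. But both sums equal $pa_t>0$. This contradiction proves the claim.

\head{Step 2: growth of the state} By \eqref{gains}, \eqref{ind1} and Step 1, for $M$ large and every $\tau$ in \eqref{choice},
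\[
\log\|y(t+1)\|\ge ba_t-\zeta_t-C(t+1)\ge ba_t-\sigma_t+2M(t+1)\ge a_t+2M(t+1).
\]
For $M$ large, it follows that $\|B_my(t+1)\|\ge2\|A_mx(t)\|$. Hence $\|x(t+1)\|\ge\frac12\|B_my(t+1)\|$, which gives \eqref{ind3} for $s=t$. It also gives $a_{t+1}\ge\log\|y(t+1)\|-M$, and so \eqref{ind2} holds for $s=t$.

\head{Step 3: direction of the next regressor} As a function of $\tau$, $\|x(t+1)\|^2$ is quadratic, with leading coefficient $\|B_m\xi\|^2\ge\|B_m^+\|^{-2}$. So there is a constant $\tau_*$, depending only on $B_m$, such that $\|x(t+1)\|^2$ covers an interval of length $2\pi$ when $\tau$ runs over any interval of length $\tau_*$.

The Cauchy--Schwarz inequality with the vector $[\phi(t);0]$, together with \eqref{ind2}, gives
\[
\Gamma^2\ge\frac{\|\phi(t)\|^2}{1+\sum_{s<t}\|\phi(s)\|^2}\ge\frac{e^{2b(a_t-a_{t-1})}}{C(t+1)}\ge\frac{e^{2M\max\{t,1\}}}{C(t+1)} .
\]
For $M$ large, therefore, $\tau_0:=\eta_t\Gamma/2\ge\tau_*$. The whole interval $[\tau_0,\tau_0+\tau_*]$ is then allowed in \eqref{choice}.

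On this interval $\psi(t)$ varies by at most $\tau_*$. As $S(t)\ge I$, any two of the resulting matrices $S(t+1)$ are within a factor $C_*=2+2\tau_*^2$ of each other in the semidefinite order. The same then holds for $D(t+1)$.

Let $v$ be a unit eigenvector for the smallest eigenvalue of $D(t+1)$ at $\tau=\tau_0$. The mean of $\big(\sum_iv_i\cos((i-1)\vartheta)\big)^2$ over a period is at least $1/2$. By \eqref{badphi}, we can choose $\tau\in[\tau_0,\tau_0+\tau_*]$ with
\[
|v^T\phi(t+1)|^2\ge\tfrac12\|x(t+1)\|^{2b}.
\]
For this choice,
\[
\|\phi(t+1)\|^2_{D^{-1}(t+1)}\ge\frac{\|x(t+1)\|^{2b}}{2C_*^2\,\lambda_{\min}(D(t+1))}.
\]
This is \eqref{ind1} for $s=t+1$, with $c_0=1/(\sqrt2\,C_*)$. The induction is complete, and \eqref{ind2} shows that $\|x(t)\|\to\infty$.\qed

\end{document}
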